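\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib,hyperref}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\title{Amortizing Gradient Noise over the Whole Pareto Front:\\ A Near-Optimal Branching Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with $M$ objectives often needs a model for every trade-off between them. We determine the stochastic gradient complexity of this task for nonconvex objectives with bounded values and mean-square smooth samples. For fixed $M$, finding an $\epsilon$-stationary point of \emph{every} weighted sum of the objectives takes
\[
\widetilde\Theta\big(\epsilon^{-\max\{3,\ (M+3)/2,\ M-1\}}\big)
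\]
oracle calls. Up to logarithms, the whole front of two or three objectives therefore costs as much as one model, and four objectives cost $\epsilon^{-7/2}$. From five objectives on, noise is free: stochastic gradients attain the complexity that is optimal for exact gradients. The upper bound comes from {\sf TreeTrack}, a method that clones a training run together with its gradient tracking variables, increasingly often as a random horizon approaches. The lower bound holds for all randomized algorithms.
\end{abstract}

\section{Introduction}\label{sec:intro}

The weights given to tasks, data sources or regularizers are seldom known when training starts. One would like to prepare for all of them at once. Let $F=(f_1,\dots,f_M)$ collect $M\ge2$ objectives on $\R^d$, let $\nabla F(x)\in\R^{d\times M}$ have columns $\nabla f_m(x)$, and let $\Delta^M$ be the probability simplex. Using stochastic gradients, we want to compute a map $\lambda\mapsto x(\lambda)$ such that
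\begin{equation}\label{eq:problem}
\|\nabla F(x(\lambda))\,\lambda\|\le\epsilon\qquad\text{for all }\lambda\in\Delta^M .
\end{equation}

\citet{bergou} proposed this task, on a grid of weights, as the way to measure the complexity of finding an entire Pareto front. \citet{deng} met it in domain adaptation, and asked whether many mixtures of the same losses can be minimized without treating each one separately. Both works give answers under strong convexity, which makes $x(\lambda)$ unique and Lipschitz. For nonconvex objectives, a stationary point can vanish after an arbitrarily small change of $\lambda$, and the next one can be far away.

A single nonconvex problem is well understood. With mean-square smooth samples it costs $\Theta(\epsilon^{-3})$ calls \citep{spider,arjevani}, against $\Theta(\epsilon^{-2})$ with exact gradients \citep{carmon}. Solving one such problem for each point of an $\epsilon$-net gives $\widetilde\cO(\epsilon^{-(M+2)})$ for \eqref{eq:problem}. We know of no better published bound in this setting, which raises the question:
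\begin{center}
\emph{How many stochastic gradients does the whole front of $M$ nonconvex objectives cost,\\ and how much of that cost is due to noise?}
\end{center}

\begin{table}[t]
\small\centering
\begin{tabular}{c|c|c|c|c}
\hline\hline
Method & Nonconvex & Stochastic & Output & Oracle calls\\
\hline\hline
Newton continuation \citep{bergou} & no & no & fine grid of $N$ weights & $\widetilde\cO(N)$, with Hessians\\
MoCo \citep{moco} & yes & yes & one point & $\cO(\epsilon^{-4})$\\
SPIDER on a net \citep{spider} & yes & yes & all weights & $\widetilde\cO(\epsilon^{-(M+2)})$\\
\hline
TreeTrack (Theorem \ref{thm:upper}) & yes & yes & all weights & $\widetilde\cO(\epsilon^{-\alpha_M})$\\
Lower bound (Theorem \ref{thm:lower}) & yes & yes & all weights & $\Omega(\epsilon^{-\alpha_M})$\\
\hline\hline
\end{tabular}
\caption{Cost of reaching gradient norm $\epsilon$, where $\alpha_M=\max\{3,(M+3)/2,M-1\}$. The last three rows assume mean-square smooth samples. The MoCo bound does not.}
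\label{tab:comparison}
\end{table}

\textbf{Our contributions.}
We settle this question up to logarithmic factors. Our starting point is the design of MoCo \citep{moco}. That method keeps one tracking variable per objective, so its gradient estimates stay valid however the weights move. We observe that one set of estimates can then be inherited by many runs with different weights.
\begin{enumerate}
\item[\bf C1)] \textbf{(Tracking on a tree).} We introduce TreeTrack, in which runs branch and share their tracking variables. Expensive corrections are computed while there are few branches, and the numerous late branches make only cheap ones. The method solves \eqref{eq:problem} with $\widetilde\cO(\epsilon^{-\alpha_M})$ calls; see Table \ref{tab:comparison}. It also handles nested objectives, whose plug-in gradients are biased.
\item[\bf C2)] \textbf{(Matching lower bound).} No randomized algorithm can improve this by more than logarithmic factors. The two bounds also agree in their dependence on the smoothness, the value range, the noise level, and the number of weights requested.
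\item[\bf C3)] \textbf{(The price of noise).} Relative to exact gradients, noise of size $\sigma\ge\epsilon$ multiplies the optimal cost by $\sigma/\epsilon$ when $M\le3$, by $\sqrt{\sigma/\epsilon}$ when $M=4$, and by $1$ when $M\ge5$, in each case up to logarithms.
\end{enumerate}

\textbf{Organization.}
Section \ref{sec:background} sets up the model and explains what limits sequential warm starts. Section \ref{sec:method} presents the algorithm and both bounds. Section \ref{sec:related} discusses earlier work, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Background}\label{sec:background}

This section defines the oracle and the quantity that governs the complexity. It then identifies the two costs that an efficient method has to control.

\subsection{Stationary fronts and the oracle model}

An \emph{$\epsilon$-front over} $\Lambda\subseteq\Delta^M$ is a map that satisfies \eqref{eq:problem} for all $\lambda\in\Lambda$. Each of its values is an $\epsilon$-Pareto stationary point with the prescribed multiplier. In one \emph{oracle call}, the algorithm submits two points $x,x'$. It receives $g_m(x,\xi)$ and $g_m(x',\xi)$ for all $m\in[M]$, with one fresh sample $\xi$. An initial point $x_0$ is given.

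\begin{Assumption}\label{as:value}
For all $m,m'$ and $x$, we have $f_m(x_0)-\inf f_m\le B$ and $|f_m(x)-f_{m'}(x)|\le B$.
\end{Assumption}

\begin{Assumption}\label{as:oracle}
For all $m,x,x'$, the mean $G_m(x):=\E g_m(x,\xi)$ equals $\nabla f_m(x)$, and
\[
\E\|g_m(x,\xi)-G_m(x)\|^2\le\sigma^2,\qquad \E\|g_m(x,\xi)-g_m(x',\xi)\|^2\le L^2\|x-x'\|^2 .
\]
\end{Assumption}

Assumption \ref{as:value} covers bounded losses, possibly with a shared regularizer that is bounded below. Assumption \ref{as:oracle} is the standard model for variance reduction. By Jensen's inequality it makes every $\nabla f_m$ $L$-Lipschitz.

Throughout, constants depend only on $M$, and
\[
k:=M-1,\qquad A:=LB/\epsilon^2,\qquad W:=\max\{1,\sigma/\epsilon\}.
\]
We take $\epsilon$ small enough that $A\ge2$ and $W\le A$. Training one model takes about $A$ steps and $AW$ calls. For $N\in\{1,2,\dots,\infty\}$, define
\begin{equation}\label{eq:Q}
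Q(N):=\max_{1\le D\le A}\ \min\big\{N,(A/D)^{k/2}\big\}\cdot D\,\min\{D,W\}.
\end{equation}
The first factor will count descents of $D$ steps, and the rest is the cost of tracking gradients along one of them. For $N=\infty$ the expression is a power of $D$ on each of $[1,W]$ and $[W,A]$. Comparing the values at $D=1,W,A$ gives
\begin{equation}\label{eq:Qinf}
Q(\infty)=\begin{cases}AW,&M\le3,\\ A^{3/2}W^{1/2},&M=4,\\ A^{(M-1)/2},&M\ge5.\end{cases}
\end{equation}

\subsection{Gradient tracking with moving weights}

MoCo maintains a matrix $Y_t\approx\nabla F(x_t)$ and moves $x_t$ along $-Y_t\lambda_t$ while the weights $\lambda_t$ change. Its analysis for bounded objectives \citep[Theorems 2 and 3]{moco} sums the progress of all steps by parts:
\begin{equation}\label{eq:parts}
\sum_{t=0}^{\tau-1}\lambda_t^\top\big(F(x_t)-F(x_{t+1})\big)
=\lambda_0^\top F(x_0)-\lambda_{\tau-1}^\top F(x_\tau)+\sum_{t=1}^{\tau-1}(\lambda_t-\lambda_{t-1})^\top F(x_t).
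\end{equation}
When the right side is small, most iterates are nearly stationary for their own weights. MoCo uses this to find one Pareto stationary point. The identity holds for any weight sequence, so it can also be used to travel across the front.

\subsection{Sequential warm starts and their two costs}

\emph{The cost of moving the weights.} A sweep through an $\epsilon$-net has length of order $\epsilon^{-(M-2)}$, and the direct bound on the last sum in \eqref{eq:parts} is proportional to this length. However, $x_t$ is fixed before $\lambda_t$ is chosen. In expectation, only the \emph{bias} of the weight increment is charged. We will move the weights at random, with large spread and small bias.

\emph{The cost of tracking.} Even if the weights moved for free, a long variance-reduced run spends about $W$ samples per step. At one step per net point, the total is $A^{k/2}W$, which exceeds \eqref{eq:Qinf} polynomially for every $M\ge4$. By contrast, a run of $D\le W$ steps that \emph{inherits} accurate estimates needs only about $D^2$ samples. So most of the work should be done in short branches.

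The difficulty is that a short branch may end in the middle of a long descent. We avoid this by making the end of every branch distributed as a uniformly random iterate of one long run.

\section{Stochastic Gradient Tracking With Branching}\label{sec:method}

We first describe a single run and the rule for cloning it. We then extend the method to nested objectives and state the upper and lower bounds.

\subsection{The algorithmic framework}\label{sec:framework}

The weights that still lack a model may form an arbitrary set. The first lemma supplies nearly unbiased random moves on any such set. Put $\kappa:=\max\{k,2\}$.

\begin{Lemma}\label{lem:kernel}
There is a constant $C_0$ with the following property. Let $S\subset\Delta^M$ have $n$ points, and let $P$ divide $n$. Then some symmetric stochastic matrix $K$ on $S$ has all entries at most $P/n$ and satisfies
\begin{equation}\label{eq:bias}
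\frac1n\sum_{p\in S}\Big\|\sum_{q\in S}K(p,q)\,q-p\Big\|\le C_0P^{-2/\kappa}.
\end{equation}
\end{Lemma}

On a uniform grid with $k\ge2$, such a move has typical length at least of order $P^{-1/k}$. The bias bound is the square of this quantity. Finding $K$ is a convex program that uses no oracle calls.

Set $\eta:=\epsilon/(16L)$, $b:=\lceil256W^2\rceil$ and $C_1:=2+\sqrt M C_0$. Let $J$ be the least positive integer with $2^J/J\ge256\,C_1A$, so that $2^J=\cO(A\log A)$. Given a set $S$ whose size $n$ is a power of two, define
\[
P_i:=\min\big\{n,\ 2^{\lceil(J-i)\kappa/2\rceil}\big\},\qquad i=0,\dots,J-1.
\]
Let $K_i$ be the matrix of Lemma \ref{lem:kernel} for $P=P_i$, except that $K_i$ is the identity when $P_i=n$. For $t\ge1$, let $\nu(t)$ be the largest $i$ such that $2^i$ divides $t$.

\emph{Step $t$} of a run draws a weight and moves the model:
\begin{align}
\lambda_0&\sim{\rm Unif}(S),\qquad \lambda_t\sim K_{\nu(t)}(\lambda_{t-1},\cdot)\quad(t\ge1),\label{eq:lambda}\\
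x_{t+1}&=x_t-\eta\,d_t/\|d_t\|,\qquad d_t:=Y_t\lambda_t,\label{eq:x}
\end{align}
with no move if $d_t=0$. It then computes the tracking variables at time $t+1$. These variables, $Y_t=(y_{t,1},\dots,y_{t,M})$, are given by
\begin{equation}\label{eq:y}
y_{t,m}=\begin{cases}
{\rm avg}_{(J+1)b}\ g_m(x_t,\xi),&\text{if }t=0\text{ or }4^{\nu(t)}\ge b,\\[2pt]
y_{s,m}+{\rm avg}_{(J+1)4^{\nu(t)}}\big[g_m(x_t,\xi)-g_m(x_s,\xi)\big],&\text{otherwise, where }s=t-2^{\nu(t)}.
\end{cases}
\end{equation}
Here ${\rm avg}_j$ is an average over $j$ fresh samples. Algorithm \ref{alg:main} clones such runs. A clone copies the entire history and uses independent randomness afterwards.

\begin{algorithm}[t]
\caption{TreeTrack: gradient tracking with branching}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input} A set $\Lambda$ of $N$ weights and a failure probability $\delta$. Set $U\gets\Lambda$.
\State Set $R_1=\lceil16(J+2)\log(2N/\delta)\rceil$, and let $R_2$ be the least odd integer $\ge3\log(2R_1N/\delta)$.
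\For{at most $R_1$ rounds, while $U\neq\emptyset$}
\State Let $n$ be the largest power of two with $n\le|U|$. Choose $S\subseteq U$ of size $n$ and compute the $K_i$.
\State Draw $T$ uniformly from $\{0,\dots,2^J-1\}$. Write $T=2^{i_1}+\dots+2^{i_r}$ with $i_1>\dots>i_r$.
\State Start one run at $x_0$ and compute $Y_0$.
\For{block $a=1,\dots,r$}
\State Clone all runs equally, so that there are $P_{i_a}$ of them.
\State Advance each run by $2^{i_a}$ steps of \eqref{eq:lambda}--\eqref{eq:y}.
\EndFor
\State Clone all runs equally into $n$ \emph{leaves}. Each leaf draws its own $\lambda_T$ by \eqref{eq:lambda}.
\State Replay \eqref{eq:y} on the stored tree of iterates $R_2$ times, with fresh samples.
\For{each leaf whose median replayed value of $\|d_T\|$ is at most $3\epsilon/4$}
\State Set $x(\lambda_T)\gets x_T$ and remove $\lambda_T$ from $U$.
\EndFor
\EndFor
\State \textbf{Output} The map $\lambda\mapsto x(\lambda)$.
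\end{algorithmic}
\end{algorithm}

\begin{Remark}[On the dyadic schedule]
It is tempting to shrink the batch size as $t$ approaches $T$. But then the law of the run would depend on $T$, and \eqref{eq:parts} would say nothing about its last iterate. The updates \eqref{eq:lambda}--\eqref{eq:y} never refer to $T$. Only the cloning does. Moreover, large corrections of $Y_t$ and large moves of $\lambda_t$ occur at the same times, and we clone \emph{between} the two. The correction is paid for once, and the move then scatters the clones.
\end{Remark}

\subsection{Extension to nested objectives}\label{sec:nested}

A gradient may be a nonlinear function of an expectation. In the \emph{nested setting}, we replace the identity $G_m=\nabla f_m$ in Assumption \ref{as:oracle} by
\[
\nabla f_m(x)=\Psi_m(G_m(x)),
\]
where $\Psi_m$ is a known $1$-Lipschitz map between Euclidean spaces. Each $\nabla f_m$ is still $L$-Lipschitz, but $\Psi_m(g_m(x,\xi))$ is biased. As in MoCo, we apply the nonlinearity to the tracking variables. The only change to the algorithm is
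\begin{equation}\label{eq:nested}
d_t:=\sum_{m=1}^M\lambda_{t,m}\Psi_m(y_{t,m}).
\end{equation}

\begin{Remark}[Nonlinear scalarizations]
Minimizers of weighted sums can miss nonconvex parts of a Pareto front. Smoothed Tchebycheff scalarizations are a common remedy \citep{stch}. Let $l_m\in[0,1]$ be expected losses whose sampled values and gradients have bounded variance and are mean-square Lipschitz. Fix $\mu>0$ and put $f_m=e^{l_m/\mu}$. Then $\nabla f_m$ is a Lipschitz function of the bounded pair $(l_m,\nabla l_m)$, so after rescaling we are in the nested setting, with $L,B,\sigma$ depending on $\mu$. Since $\lambda^\top F\ge1$, an $\epsilon$-front gives a $\mu\epsilon$-stationary point of $\mu\log\sum_me^{(l_m-c_m)/\mu}$ for every reference point $c\in\R^M$: take $\lambda_m\propto e^{-c_m/\mu}$.
\end{Remark}

\subsection{A unified complexity result}

The results of this subsection hold in both the basic and the nested setting. The first concerns one run without cloning.

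\begin{Lemma}\label{lem:run}
Under Assumptions \ref{as:value} and \ref{as:oracle}, a run of \eqref{eq:lambda}--\eqref{eq:y} satisfies
\begin{subequations}
\begin{align}
\E\|d_t-\nabla F(x_t)\lambda_t\|^2&\le(\epsilon/16)^2\qquad(0\le t<2^J),\label{eq:track}\\
2^{-J}\sum_{t=0}^{2^J-1}\E\|\nabla F(x_t)\lambda_t\|&\le\epsilon/4.\label{eq:avg}
\end{align}
\end{subequations}
The bound \eqref{eq:track} also holds for a replay, conditionally on the stored iterates and weights.
\end{Lemma}

Thus a typical leaf is stationary for its own weight. The next lemma shows that the leaves reach many different weights and that the tree is cheap.

\begin{Lemma}\label{lem:tree}
Under Assumptions \ref{as:value} and \ref{as:oracle}, consider one round of Algorithm \ref{alg:main}. Call $\lambda\in S$ \emph{served} if some leaf has $\lambda_T=\lambda$ and $\|\nabla F(x_T)\lambda\|\le\epsilon/2$.
\begin{enumerate}
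\item[(a)] The expected number of served weights is at least $n/(4(J+2))$.
\item[(b)] Building the tree, or replaying it once, always takes $\cO(Q(N)J^{\kappa/2+4})$ calls.
\end{enumerate}
\end{Lemma}

A polylogarithmic number of rounds therefore serves every weight, which yields our main result.

\begin{Theorem}\label{thm:upper}
Suppose Assumptions \ref{as:value} and \ref{as:oracle} hold. Let $\Lambda\subseteq\Delta^M$ have $N\le\infty$ elements, and let $\delta\in(0,1/3]$. TreeTrack, applied to $\Lambda$ or to a net of $\Delta^M$, yields an $\epsilon$-front over $\Lambda$ with probability at least $1-\delta$, using
\[
\cO\big(Q(N)\log^{M+6}(A/\delta)\big)
\]
oracle calls. In particular, for $\sigma\ge\epsilon$, the cost of \eqref{eq:problem} is
\[
\widetilde\cO\Big(\frac{LB\sigma}{\epsilon^{3}}\Big)\ \text{ if }M\le3,\qquad
\widetilde\cO\Big(\frac{(LB)^{3/2}\sigma^{1/2}}{\epsilon^{7/2}}\Big)\ \text{ if }M=4,\qquad
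\widetilde\cO\Big(\frac{(LB)^{(M-1)/2}}{\epsilon^{M-1}}\Big)\ \text{ if }M\ge5.
\]
\end{Theorem}

The guarantee holds for all weights simultaneously and does not depend on the dimension $d$. For large finite sets, formula \eqref{eq:Q} has two different behaviors. With four objectives, $Q(N)=Q(\infty)$ as soon as $N\ge(A/W)^{3/2}$, so all further weights are free. With five or more, $Q(N)=N^{1-4/k}A^2$ for $(A/W)^{k/2}\le N\le A^{k/2}$, which is already independent of the noise.

\begin{Remark}[Empirical risks]
Suppose $\xi$ is uniform on $n_0$ data points that can be enumerated. Take $b=n_0$, and use an exact pass over the data in the first line of \eqref{eq:y}. The same proof gives $\widetilde\cO(n_0+Q(N))$ calls with $W=\sqrt{n_0}$, and needs no variance bound. For $M\ge5$, all mixtures together cost $\widetilde\cO(n_0+A^{(M-1)/2})$, so the size of the data set enters only additively.
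\end{Remark}

\subsection{A matching lower bound}

The next theorem shows that the rate $Q(N)$ is necessary already in the basic setting.

\begin{Theorem}\label{thm:lower}
There are constants $c_0,A_0>0$ such that the following holds for all $A\ge A_0$, $\sigma\ge0$ and $1\le N\le\infty$. There are a dimension $d$ and a finite set $\Lambda$ of at most $N$ weights with this property. If a randomized algorithm outputs an $\epsilon$-front over $\Lambda$ with probability at least $2/3$ on every instance in $\R^d$ satisfying Assumptions \ref{as:value} and \ref{as:oracle}, then its worst-case expected number of oracle calls is at least $c_0Q(N)$.
\end{Theorem}

With $N=\infty$, Theorems \ref{thm:upper} and \ref{thm:lower} show that \eqref{eq:Qinf} is the complexity of \eqref{eq:problem} up to logarithms. The case $\sigma=0$ has $W=1$ and complexity $\widetilde\Theta(A^{\max\{1,k/2\}})$. Dividing the two gives the prices of noise stated in C3.

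\begin{Remark}[On the smoothness of the samples]\label{rem:bv}
If the objectives are $L$-smooth but the samples only have bounded variance, the same construction gives the lower bound $\Omega(A^{k/2}W^2)$; see the end of Appendix \ref{app:lower}. For one model, smooth samples save a factor $W$ \citep{arjevani}. For the whole front with $M\ge5$, they save the full factor $W^2$, up to logarithms.
\end{Remark}

\section{Related work}\label{sec:related}

Earlier work falls into three groups.

\textbf{Fronts and solution paths.} For strongly convex objectives, \citet{bergou} follow the front by Newton continuation, and \citet{deng} learn the Lipschitz map from mixture weights to minimizers. \citet{ndiaye} bound the grid size needed for convex regularization paths, and \citet{surf} steer the weights to obtain evenly spaced solutions. \citet{cristofari} give worst-case bounds for nonconvex front reconstruction with exact derivatives. Their output is a set of approximately Pareto stationary points, without a guarantee for each prescribed weight. \citet{sampaio} studies the oracle complexity of one Pareto stationary point.

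\textbf{Gradient tracking.} We take from \citet{moco} the per-objective tracking variables, the treatment of the weights as a separate moving state, and the identity \eqref{eq:parts}. \citet{mocoplus} add variance reduction to that method, again for a single output. The difference correction in \eqref{eq:y} is that of SARAH and SPIDER \citep{sarah,spider}, and the normalized step is also used in SPIDER. Nested and binary-tree schedules for such corrections appear in \citet{snvrg}, \citet{asi} and \citet{arora}. Returning a random iterate is due to \citet{ghadimi}. Branching a path increasingly often near its end is used for option pricing by \citet{giles}. Our contribution is to couple these schedules with the weight process, so that stationarity, coverage and low cost hold together.

\textbf{Tools in the proofs.} Lemma \ref{lem:kernel} combines the change of variables of \citet{minty} with grouping along a space-filling curve, as in \citet{platzman}. Theorem \ref{thm:lower} uses the single-objective hard instance of \citet{carmon} and \citet{arjevani} as a building block. We place many independent copies along a stretched coordinate system, which keeps their combined noise mean-square smooth.

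\section{Conclusions}\label{sec:conclusion}

We determined, up to logarithmic factors, how many mean-square smooth stochastic gradients are needed to find stationary points for all trade-offs between $M$ nonconvex objectives. Sharing tracking variables along a random tree attains this complexity. From five objectives on, it removes the polynomial cost of noise entirely. The results concern first-order stationarity and oracle calls, and the constants and logarithmic powers depend on $M$. The exact logarithmic factors remain open, as does the complexity without the bound on $|f_m-f_{m'}|$.

\appendix

\section{Proof of Lemma \ref{lem:kernel}}

\begin{proof}
Let $\mathcal K$ be the nonempty, compact, convex set of symmetric stochastic matrices on $S$ with entries at most $P/n$. Let $V$ be the unit ball of the subspace $\{v\in\R^M:\mathbf 1^\top v=0\}$. Differences of weights lie in this subspace, so the left side of \eqref{eq:bias} equals
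\[
\max_{v\in V^S}\Phi(K,v),\qquad \Phi(K,v):=\frac1n\sum_{p,q\in S}K(p,q)\langle v_p,q-p\rangle .
\]
The function $\Phi$ is bilinear. By the minimax theorem, it suffices to find, for each $v\in V^S$, a matrix $K\in\mathcal K$ with $\Phi(K,v)\le C_0P^{-2/\kappa}$.

Fix $v$ and put $w_p:=p-v_p$. Symmetry of $K$ and the inequality $\langle a,a'\rangle\le\|a+a'\|^2/4$ give
\begin{equation}\label{eq:minty}
\Phi(K,v)=\frac1{2n}\sum_{p,q}K(p,q)\langle v_p-v_q,q-p\rangle\le\frac1{8n}\sum_{p,q}K(p,q)\|w_q-w_p\|^2 .
\end{equation}
The points $w_p$ lie in a ball of radius $2$ in a $k$-dimensional affine space. Embed this ball isometrically in $[-2,2]^\kappa$. There is a surjection $\Gamma:[0,1]\to[-2,2]^\kappa$ with $\|\Gamma(a)-\Gamma(a')\|\le C|a-a'|^{1/\kappa}$, where $C$ depends only on $\kappa$ \citep{milne}.

Choose a preimage of each $w_p$, sort $S$ by these preimages, and cut the list into $P$ consecutive groups of size $n/P$. The preimages of group $j$ span an interval of some length $a_j$, and $\sum_ja_j\le1$. Set $K(p,q)=P/n$ if $p$ and $q$ are in the same group, and $K(p,q)=0$ otherwise. Then $K\in\mathcal K$. By \eqref{eq:minty} and the concavity of $a\mapsto a^{2/\kappa}$,
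\[
\Phi(K,v)\le\frac{C^2}{8P}\sum_{j=1}^Pa_j^{2/\kappa}\le\frac{C^2}{8}P^{-2/\kappa}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:run}}

\begin{proof}
We use the direction \eqref{eq:nested}. The basic setting is the case in which every $\Psi_m$ is the identity.

\textbf{Accuracy of $Y_t$.} The weight sequence is independent of the oracle samples, so we may condition on all of it. Put $e_{t,m}:=y_{t,m}-G_m(x_t)$ and $\rho:=(\epsilon/16)^2/(J+1)$. In the first case of \eqref{eq:y},
\[
\E\|e_{t,m}\|^2\le\frac{\sigma^2}{(J+1)b}\le\rho .
\]
In the second case, $\|x_t-x_s\|\le\eta2^{\nu(t)}$. Given the past, $e_{t,m}-e_{s,m}$ has mean zero and second moment at most
\[
\frac{L^2\eta^24^{\nu(t)}}{(J+1)4^{\nu(t)}}=\rho .
\]
Hence $\E\|e_{t,m}\|^2\le\E\|e_{s,m}\|^2+\rho$. Passing from $t$ to $s$ deletes one nonzero binary digit, so the first case is reached after at most $J$ such passages. Therefore $\E\|e_{t,m}\|^2\le(\epsilon/16)^2$. Since each $\Psi_m$ is $1$-Lipschitz,
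\[
\|d_t-\nabla F(x_t)\lambda_t\|^2\le\sum_m\lambda_{t,m}\|e_{t,m}\|^2,
\]
and \eqref{eq:track} follows. The same argument applies to any fixed sequence of iterates with steps of length at most $\eta$, and thus to a replay.

\textbf{Descent.} Write $q_t:=\nabla F(x_t)\lambda_t$. If $d_t\ne0$, then
\[
\langle q_t,d_t/\|d_t\|\rangle\ge\|d_t\|-\|d_t-q_t\|\ge\|q_t\|-2\|d_t-q_t\|.
\]
The $L$-smoothness of $\lambda_t^\top F$ now gives
\begin{equation}\label{eq:descent}
\eta\|q_t\|\le\lambda_t^\top\big(F(x_t)-F(x_{t+1})\big)+2\eta\|d_t-q_t\|+L\eta^2/2 .
\end{equation}
This inequality is trivially true when $d_t=0$.

\textbf{Cost of moving $\lambda_t$.} Apply \eqref{eq:parts} with $\tau=2^J$. By Assumption \ref{as:value}, its two boundary terms total
\[
(\lambda_0-\lambda_{\tau-1})^\top F(x_0)+\lambda_{\tau-1}^\top\big(F(x_0)-F(x_\tau)\big)\le2B .
\]
Each $K_i$ is doubly stochastic, so every $\lambda_t$ is uniform on $S$. Let $t\ge1$ and $i=\nu(t)$. The iterate $x_t$ is determined before $\lambda_t$ is drawn. Also, $\lambda_t-\lambda_{t-1}$ is orthogonal to $\mathbf 1$, and $\|F(x)-f_1(x)\mathbf 1\|\le\sqrt MB$. Consequently
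\[
\E\big[(\lambda_t-\lambda_{t-1})^\top F(x_t)\big]\le\sqrt MB\ \E\Big\|\sum_qK_i(\lambda_{t-1},q)\,q-\lambda_{t-1}\Big\|\le\sqrt MB\,C_0\,2^{i-J}.
\]
For the last step, the bias is zero if $P_i=n$. Otherwise $P_i^{-2/\kappa}\le2^{i-J}$, and Lemma \ref{lem:kernel} applies.

Exactly $2^{J-i-1}$ times $t\in[1,2^J-1]$ have $\nu(t)=i$. So the expectation of \eqref{eq:parts} is at most $2B+\sqrt MC_0BJ/2\le C_1BJ$. Averaging \eqref{eq:descent} and using \eqref{eq:track}, we obtain
\[
2^{-J}\sum_{t<2^J}\E\|q_t\|\le\frac{C_1BJ}{\eta2^J}+\frac\epsilon8+\frac\epsilon{32}\le\frac\epsilon{16}+\frac\epsilon8+\frac\epsilon{32}<\frac\epsilon4 .\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:tree}}

We first record how \eqref{eq:Q} depends on its parameters. If $a\ge1$, $A'\le aA$ and $W'\le aW$, then
\begin{equation}\label{eq:scale}
Q(N;A',W')\le a^{k/2+2}\,Q(N;A,W).
\end{equation}
Indeed, given $D'\in[1,A']$, the number $D=\max\{1,D'/a\}$ lies in $[1,A]$ and satisfies $D\le D'\le aD$. Comparing the factors in \eqref{eq:Q} at $D'$ and at $D$ gives the claim.

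\begin{proof}
Put $t_0=0$ and $t_a=2^{i_1}+\dots+2^{i_a}$, so that $\nu(t_a)=i_a$ for $a\ge1$. Cloning occurs at the times $t_0,\dots,t_r=T$, after $Y_{t_a}$ is computed and before $\lambda_{t_a}$ is drawn. Equal cloning is possible because $P_{i_1}\le\dots\le P_{i_r}\le n$ are powers of two.

\textbf{Stationarity of a leaf.} Label the leaves $1,\dots,n$ by their position in the tree, and fix a label. Given $T$, the history of this leaf is distributed as a single run up to the draw of $\lambda_T$. The law of a single run does not depend on $T$, and $T$ is uniform. So \eqref{eq:avg} gives $\E\|\nabla F(x_T)\lambda_T\|\le\epsilon/4$. By Markov's inequality, the event $\mathcal G=\{\|\nabla F(x_T)\lambda_T\|\le\epsilon/2\}$ has probability at least $1/2$.

\textbf{Collisions.} Let $Z\ge1$ count the leaves whose final weight equals that of the fixed leaf. Condition on $T$, and consider another leaf that separates from the fixed one at time $t_a$, where $a\ge1$.

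Given their common history, the two later weight sequences are independent. The conditional law of $\lambda_{t_a}$ is a row of $K_{i_a}$, whose entries are at most $P_{i_a}/n$. Multiplication by doubly stochastic matrices cannot increase the largest entry of a distribution. Hence the two final weights agree with probability at most $P_{i_a}/n$.

Each run of block $a$ has $n/P_{i_a}$ leaves below it. So the leaves that separate at $t_a$ contribute at most $1$ to $\E Z$. Those that separate at $t_0$ also contribute at most $1$, because their final weights are uniform and independent of that of the fixed leaf. Thus $\E Z\le r+2\le J+2$.

The number of served weights is at least the sum of $\mathbf 1_{\mathcal G}/Z$ over all leaves. By the Cauchy--Schwarz inequality,
\[
\E[\mathbf 1_{\mathcal G}/Z]\ge\frac{\Pr(\mathcal G)^2}{\E Z}\ge\frac1{4(J+2)} .
\]
Summing over the $n$ leaves proves (a).

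\textbf{Oracle calls.} Consider block $a$ and write $i=i_a$. Each run in this block computes $Y_t$ for $t=t_{a-1}+j$, where $1\le j\le2^i$. Since $2^{i+1}$ divides $t_{a-1}$, we have $\nu(t)=\nu(j)\le i$. At most $2^{i-l}$ of these times have $\nu(t)=l$, and each of them costs $(J+1)\min\{4^l,b\}$ calls. The cost per run is therefore at most
\[
(J+1)\,2^i\sum_{l=0}^i\min\{2^l,b\,2^{-l}\}\le4(J+1)\,2^i\min\{2^i,\sqrt b\}.
\]
The last cloning uses no calls. Including $Y_0$, the whole tree costs
\[
\cO\Big(JW^2+J\sum_{i=0}^{J-1}\min\big\{N,(2^J/2^i)^{\kappa/2}\big\}\,2^i\min\{2^i,W\}\Big).
\]
Each summand is at most $Q(N;2^J,W)$. For $k\ge2$ this is the definition. For $k=1$, each summand is at most $2^JW$, which is the value of \eqref{eq:Q} at $D=2^J$. By \eqref{eq:scale} and $2^J=\cO(AJ)$, we have $Q(N;2^J,W)=\cO(J^{\kappa/2+2}Q(N))$. Finally, $W^2\le AW\le Q(N)$. A replay makes the same number of calls, which proves (b).
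\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\begin{proof}
\textbf{Reduction to a net.} The function $f_m-f_M$ is $2L$-smooth and takes values in $[-B,B]$. A gradient step of size $1/(2L)$ decreases it by at least $\|\nabla f_m-\nabla f_M\|^2/(4L)$. Hence $\|\nabla f_m-\nabla f_M\|^2\le8LB$ everywhere, and
\[
\|\nabla F(x)(\lambda-\lambda')\|\le\sqrt{8LB}\,\|\lambda-\lambda'\|_1\qquad\text{for all }\lambda,\lambda'\in\Delta^M .
\]
The simplex has an $\ell_1$-net of radius $(32A)^{-1/2}$ with $\cO(A^{k/2})$ points. An $(\epsilon/2)$-front over this net becomes an $\epsilon$-front over $\Delta^M$ when each weight is sent to its nearest net point.

If $N\ge A^{k/2}$, then $Q(N)=Q(\infty)$, and we run the algorithm on the net with accuracy $\epsilon/2$. By \eqref{eq:scale}, halving $\epsilon$ changes $Q$ by a constant factor. We may therefore assume that $N=\cO(A^{k/2})$.

\textbf{Accepted points are stationary.} Condition on the tree of a round and fix a leaf. By \eqref{eq:track} and Markov's inequality, a replayed value of $\|d_T\|$ differs from $\|\nabla F(x_T)\lambda_T\|$ by more than $\epsilon/4$ with probability at most $1/16$. The replays are conditionally independent. By Hoeffding's inequality, their median has such an error with probability at most
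\[
e^{-2(7/16)^2R_2}\le e^{-R_2/3}\le\frac{\delta}{2R_1N}.
\]
There are at most $R_1N$ leaves over all rounds. So with probability at least $1-\delta/2$, every accepted leaf satisfies $\|\nabla F(x_T)\lambda_T\|\le\epsilon$.

\textbf{Every weight is accepted.} By the same estimate, given the tree, each served weight is removed from $U$ with probability at least $1/2$. Since $n\ge|U|/2$, Lemma \ref{lem:tree}(a) shows that a round removes at least $|U|/(16(J+2))$ weights in conditional expectation. After $R_1$ rounds,
\[
\Pr(U\ne\emptyset)\le\E|U|\le N\exp\Big(-\frac{R_1}{16(J+2)}\Big)\le\frac\delta2 .
\]

\textbf{Total cost.} By Lemma \ref{lem:tree}(b), the number of calls is
\[
\cO\big(R_1R_2\,Q(N)J^{\kappa/2+4}\big)=\cO\big(Q(N)\log^{\kappa/2+7}(A/\delta)\big),
\]
and $\kappa/2+7\le M+6$. The explicit rates follow from \eqref{eq:Qinf}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

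We use the following published result for a single objective.

\begin{Lemma}[{\citealp[Lemma 2 and Section 4]{arjevani}}]\label{lem:hard}
There is a universal constant $C$ such that, for every integer $\ell\ge8$ and every $p\in(0,1]$, there are a dimension $d'$ and a distribution over pairs $(H,\widehat g)$ with the following properties.
\begin{enumerate}
\item[(i)] The function $H:\R^{d'}\to\R$ is smooth, with $|H|\le C\ell$, $\|\nabla H\|\le C\sqrt\ell$ and $\|\nabla^2H\|\le C$.
\item[(ii)] The estimator $\widehat g(z,\xi)$ is unbiased for $\nabla H(z)$, has variance at most $C(1-p)/p$, and satisfies $\E\|\widehat g(z,\xi)-\widehat g(z',\xi)\|^2\le C\|z-z'\|^2/p$.
\item[(iii)] Suppose a randomized algorithm makes at most $\ell/(8p)$ two-point calls, each revealing $H$ and $\widehat g$ at both points. Then its output $z$ satisfies $\|\nabla H(z)+z/5\|<1/2$ with probability at most $1/4$.
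\end{enumerate}
\end{Lemma}

In that paper, $H(z)+\|z\|^2/10$ is the randomly rotated and softly projected chain function of length $\ell$, equipped with the mean-square smooth estimator. The bound on $|H|$ holds because the chain is a sum of $\ell$ bounded terms. Their result with failure probability $1/4$ covers all queries in the first $(\ell-\log8)/(2p)$ rounds. This is at least $\ell/(8p)+1$, so the output can be counted as one more query.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By rescaling $x$ and $F$, we may take $L=B=1$, so that $A=\epsilon^{-2}$. It suffices to build instances that satisfy the assumptions with parameters $(C',C',C'\sigma)$ in place of $(L,B,\sigma)$, for a constant $C'\ge1$. Dividing such an instance by $C'$ gives an admissible instance at accuracy $\epsilon/C'$, and by \eqref{eq:scale} this changes $Q$ only by a constant factor.

\textbf{Construction.} Let $c\in(0,1)$ be a small constant, chosen below, and let $D_0:=8/c\le A$. Restricting the maximum in \eqref{eq:Q} to $D\ge D_0$ loses a factor of at most $D_0^{k/2}$. Fix a maximizer $D\in[D_0,A]$ and set
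\[
h=\epsilon\sqrt D,\qquad \gamma=\frac{8\epsilon}{h},\qquad w=\min\Big\{W,\frac{cD}8\Big\},\qquad \ell=\Big\lfloor\frac{cD}w\Big\rfloor,\qquad p=w^{-2},\qquad \beta=\epsilon w .
\]
Then $h\le1$, $\gamma\le8$, $1\le w\le D$, $8\le\ell\le D$, and
\begin{equation}\label{eq:relations}
\epsilon\beta\ell\le ch^2,\qquad \epsilon\gamma/h=8/D .
\end{equation}

A grid of spacing $h$ in $[0,1/k]^k$ has at least $(kh)^{-k}$ points. Choose $n$ of them, $\theta_1,\dots,\theta_n$, with $\min\{N,(kh)^{-k}\}\le n\le N$. Let $\Lambda$ consist of the weights $\lambda^{(i)}=(\theta_i,1-\mathbf 1^\top\theta_i)$.

Fix a smooth function $\psi:\R^k\to[0,1]$ that equals $1$ on the ball of radius $1/4$ and vanishes outside the ball of radius $1/3$. The functions $\psi_i(u):=\psi((u-\theta_i)/h)$ have disjoint compact supports. Fix also a smooth function $s:\R\to[-3,3]$ with $s(a)=a$ on $[-2,2]$, $0\le s'\le1$, and $s''$ bounded.

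Draw independent pairs $(H_i,\widehat g_i)$, $i\in[n]$, from Lemma \ref{lem:hard}. For $x=(y,z)\in\R^k\times\R^{d'}$, write $u=\gamma y$ and $u_M:=0$. Define
\[
f_m(y,z):=\frac12\|u\|^2-s(u_m)+4\epsilon\beta\Big(\frac{\|z/\beta\|^2}{10}+\sum_{i=1}^n\psi_i(u)H_i(z/\beta)\Big),\qquad x_0=0 .
\]
The sample $\xi=(\xi_1,\dots,\xi_n)$ has independent components. The oracle returns $g_m=\nabla f_m+(0,\zeta)$, where
\[
\zeta(y,z,\xi):=4\epsilon\sum_{i=1}^n\psi_i(u)\big(\widehat g_i(z/\beta,\xi_i)-\nabla H_i(z/\beta)\big).
\]

\textbf{The assumptions hold.} Near any point, at most one term of each sum over $i$ is nonzero. By \eqref{eq:relations}, the part of $f_m$ that contains the $H_i$ is at most $4Cch^2$ in absolute value. Thus $f_m(0)-\inf f_m\le3+8C$ and $|f_m-f_{m'}|\le6$.

By \eqref{eq:relations} again, the $yy$, $yz$ and $zz$ blocks of $\nabla^2f_m$ have norms
\[
\cO\big(\gamma^2(1+\epsilon\beta\ell/h^2)\big)=\cO(1),\qquad \cO\big(\epsilon\gamma\sqrt\ell/h\big)=\cO(\sqrt\ell/D),\qquad \cO(\epsilon/\beta)=\cO(1/w).
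\]
All three are $\cO(1)$.

The noise $\zeta$ has mean zero and variance at most $16C\epsilon^2(w^2-1)\le16C\sigma^2$. As a map into $L^2(\xi)$, it has local Lipschitz constants
\[
\cO\Big(\frac{\epsilon}{\beta\sqrt p}\Big)=\cO(1)\ \text{ in }z,\qquad \cO\Big(\frac{\epsilon\gamma}{h\sqrt p}\Big)=\cO(w/D)=\cO(1)\ \text{ in }y .
\]
Subdividing line segments makes these bounds global. Assumptions \ref{as:value} and \ref{as:oracle} therefore hold with parameters $(C',C',C'\sigma)$.

\textbf{A front solves every copy.} Suppose that $\|\nabla F(y,z)\lambda^{(i)}\|\le\epsilon$. The gradient of the weighted sum with respect to $u$ then has norm at most $\epsilon/\gamma=h/8$. The terms containing $H_1,\dots,H_n$ contribute at most $4Cch\sup\|\nabla\psi\|$ to this gradient. We choose $c$ so that this is at most $h/8$. Consequently
\[
\big\|\big(u_j-\theta_{i,j}\,s'(u_j)\big)_{j\le k}\big\|\le h/4 .
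\]
Since $0\le\theta_{i,j}s'(u_j)\le1$, every $|u_j|$ is at most $2$, and so $s'(u_j)=1$. It follows that $\|u-\theta_i\|\le h/4$. Hence $\psi_i(u)=1$ and all other bumps vanish at $u$. The gradient with respect to $z$ now gives
\begin{equation}\label{eq:solves}
\big\|\nabla H_i(z/\beta)+(z/\beta)/5\big\|\le1/4 .
\end{equation}

\textbf{Counting calls.} Suppose an algorithm succeeds with probability at least $2/3$ on each of these instances, and makes at most $n\ell/(64p)$ calls in expectation on each. Say that a call \emph{touches} $i$ if one of its two points has $u$ in the support of $\psi_i$. A call touches at most two indices. Averaging over the random instance, some fixed index $i$ is touched at most $\ell/(32p)$ times in expectation.

We build an algorithm for the problem in Lemma \ref{lem:hard}. It treats the unknown pair as $(H_i,\widehat g_i)$, draws the other pairs itself, and simulates the given algorithm. A call that touches $i$ takes one call to the unknown pair, and other calls take none. The simulation is abandoned if it would exceed $\ell/(8p)$ such calls. By Markov's inequality, this has probability at most $1/4$. Otherwise it outputs $z/\beta$, where $(y,z)=x(\lambda^{(i)})$.

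This output satisfies \eqref{eq:solves} with probability at least $2/3-1/4>1/4$, contradicting Lemma \ref{lem:hard}(iii). The worst-case expected number of calls is therefore at least
\[
\frac{n\ell}{64p}\ge\frac{c\,nDw}{128}=\Omega\Big(\min\big\{N,(A/D)^{k/2}\big\}\,D\min\{D,W\}\Big)=\Omega(Q(N)).\qedhere
\]
\end{proof}

For Remark \ref{rem:bv}, use the same construction with $N=\infty$, $D=D_0$, $w=1$ and $p=W^{-2}$. The objectives remain $\cO(1)$-smooth, and the variance is at most $16C\epsilon^2(W^2-1)\le16C\sigma^2$. Only mean-square smoothness is lost. The counting argument then gives $n\ell/(64p)=\Omega(A^{k/2}W^2)$.

\end{document}
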